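# Besicovitch Sets and the Existence of Robustly Complete Finite-State Abstractions of Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time systems with Gaussian noise on a bounded box, subject to state-dependent point-mass perturbations. We ask when one family of time-inhomogeneous Markov chains on a finite state space is sound and robustly complete for all LTL formulas at once. Matching one-step probabilities does not settle this, because a perturbation can record the past in the fine position of the state. Suppose that the noise directions depend only on a fully excited group of coordinates, and that the unperturbed system leaves the box only when these coordinates do. We prove that abstractions then exist for all labellings and perturbation levels if and only if the noise directions satisfy a Kakeya-type maximal condition. The condition fails for constant rank-deficient noise. It fails for rank-one noise in dimension at least two, because Besicovitch sets exist. It holds for the rank-two noise of the nonholonomic integrator. Both directions follow from theorems for more general systems, and the negative one shows that a completeness result of Meng and Liu needs an additional hypothesis.

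**Keywords:** Verification of stochastic systems · Finite-state abstraction · Robust completeness · Degenerate noise · Besicovitch set · Kakeya maximal function

## 1 Introduction

Abstraction-based verification replaces a continuous system by a finite one that can be model checked [1]. An abstraction is sound if it accounts for every behavior of the system. It is robustly complete if each of its own behaviors occurs in a slightly more perturbed system. Liu [13] showed that deterministic nonlinear systems on bounded domains have finite abstractions with both properties.

For stochastic systems, the usual abstractions are Markov chains with uncertain transitions [4,11]. Meng and Liu [16] formulated robust completeness in this setting and later extended it to control [17]. They compare a system $\mathbb X_1$ under point-mass perturbations with a system $\mathbb X_2$ under slightly stronger $\mathcal L_1$-perturbations. Their Corollary 3 asserts that one finite-state system $\mathbb I$ satisfies
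$$S_1(\Psi)\subseteq S_{\mathbb I}(\Psi)\subseteq S_2(\Psi)$$
for every linear temporal logic (LTL) formula $\Psi$, where $S$ denotes the set of attainable satisfaction probabilities. As in Markov set-chains [8], the uncertainty in $\mathbb I$ is resolved by choosing one matrix for each time.

The sequence of cells visited by a Markov process is generally not Markov, so one-step bounds do not imply the first inclusion. One can avoid this difficulty by letting the matrices depend on the history [2]. Such memory can already be needed for optimal behavior in finite models [19]. One can also fix the formula first. Gracia and Lahijanian [6] take the product with its automaton and prove convergence of suitable abstractions, for finite horizons and bounded transition densities. In both approaches the memory may grow with the formula. We ask: *which noises allow a fixed finite amount of memory to serve all formulas?* To our knowledge, this question has not been studied.

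Our first contribution is an existence theorem. If the noise matrix never vanishes and the $k$-step laws of $\mathbb X_1$ are uniformly absolutely continuous for some $k$, then the inclusions can be achieved exactly, for all measurable properties (Theorem 1). The one-step laws may be singular.

Our second contribution is an obstruction. Suppose that, on a set where the system can remain, the noise subspaces can be translated so that a fixed portion of each lies in a set of arbitrarily small volume. Then an arbitrarily weak state-dependent perturbation can store arbitrarily long words. For small positive perturbation levels and a suitable labelling, no finite-state system satisfies the inclusions (Theorem 2). Signalling through the state goes back to Witsenhausen [20]. Here the signal must be readable without knowing in which directions the noise acted, and Besicovitch sets make this possible.

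For the class described in the abstract, the two theorems give an exact characterization (Theorem 3). The geometric tools used to evaluate it in examples are classical [3,5,14,18].

Section 2 gives the definitions. Section 3 constructs the abstractions. Section 4 proves the obstruction and the characterization. Section 5 concludes.

**Notation.** We write $|\cdot|$ for the infinity norm, $\mathbb B$ for its closed unit ball, and $\lambda$ for Lebesgue measure in any dimension. The 1-Wasserstein distance is $\|\mu-\nu\|_W$, and the total variation distance is $\sup_A|\mu(A)-\nu(A)|$. The standard Gaussian measure on $\mathbb R^r$ is $\mathcal N$. A box is a product of bounded intervals of positive length, and a rectangular partition is a finite partition into boxes.

## 2 Preliminaries

### 2.1 Perturbed stochastic systems

Let $\mathcal W\subset\mathbb R^n$ be a compact box. Throughout, $f:\mathcal W\to\mathbb R^n$ and $b:\mathcal W\to\mathbb R^{n\times r}$ are continuous, and $b(x)\neq0$ for every $x$. Consider
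$$X_{t+1}=f(X_t)+b(X_t)w_t+u_t(X_t),\tag{1}$$
where the $w_t$ are independent with law $\mathcal N$. Let $\gamma_{x,u}$ be the law of $f(x)+u+b(x)w_0$, and put $\gamma_x=\gamma_{x,0}$. For $0\le\vartheta_1<\vartheta_2$ we define two families.

- $\mathbb X_1$ consists of the processes (1) with Borel maps $u_t:\mathcal W\to\vartheta_1\mathbb B$.
- $\mathbb X_2$ consists of the Markov processes whose kernels, as measures on $\mathbb R^n$, satisfy $\|\mathcal T_t(x,\cdot)-\gamma_x\|_W\le\vartheta_2$ for all $t$ and all $x\in\mathcal W$.

This follows the description by transition probabilities in [16], where the point mass may be selected at each state and $\mathbb X_2$ is given by Wasserstein balls. The dependence of $u_t$ on the state is essential to our proof of Theorem 2.

The set $\Delta=\mathbb R^n\setminus\mathcal W$ is treated as one absorbing state. A *labelling* $L$ takes values in $2^\Pi$ for a finite set $\Pi$. It is constant on each box of some rectangular partition of $\mathcal W$, and gives $\Delta$ a label of its own. We write $\mathcal P_X^x$ for the law of $X$ started at $x$, and
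$$S_i^x(\Psi)=\{\mathcal P_X^x(X\vDash\Psi):X\in\mathbb X_i\}.$$

### 2.2 Robust abstractions

A *finite-state Markov system* $\mathbb I=(Q,[\![\Theta]\!],\Pi,L_{\mathbb I})$ has a finite set $Q$, any set $[\![\Theta]\!]$ of stochastic matrices on $Q$, and a map $L_{\mathbb I}:Q\to2^\Pi$. A *run* is a Markov chain whose matrix $\Theta_t$ belongs to $[\![\Theta]\!]$ at each time $t$. Let $S^q_{\mathbb I}(\Psi)$ be the set of probabilities of $\Psi$ under runs started at $q$.

**Definition 1.** We call $\mathbb I$ a *$(\vartheta_1,\vartheta_2)$-abstraction* for $L$ if every $x\in\mathcal W$ has a state $q\in Q$ such that, for all LTL formulas $\Psi$,
$$S_1^x(\Psi)\subseteq S_{\mathbb I}^q(\Psi)\subseteq S_2^x(\Psi).\tag{2}$$

**Remark 1.** The states need not come from a partition, and the matrices need not be described by intervals. If the matrices are selected with a fixed finite memory, that memory can be included in $Q$. Nonexistence in the sense of Definition 1 therefore covers all these variants.

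### 2.3 The maximal function of the noise

**Definition 2.** For a Borel set $U\subseteq\mathbb R^n$ and $x\in\mathcal W$, let
$$\mathcal MU(x)=\sup_{v\in\mathbb R^n}\lambda\{w\in[0,1]^r:\ v+b(x)w\in U\}.$$

This Kakeya-type maximal function measures how much of the noise at $x$ can be translated into $U$. For open $U$, Fatou's lemma shows that the quantity under the supremum is lower semicontinuous in $(x,v)$. Hence $\mathcal MU$ is lower semicontinuous, and rational $v$ suffice.

## 3 Sound and Robustly Complete Abstractions of Smoothing Systems

The lemmas of this section are proved in Appendix A. A family of measures on $\mathcal W$ is *uniformly absolutely continuous* if $\sup_\mu\mu(A)\to0$ as $\lambda(A)\to0$.

**Definition 3.** The family $\mathbb X_1$ is *smoothing* if, for some $k\ge1$, the restrictions to $\mathcal W$ of the laws $\mathcal P_X^x(X_k\in\cdot)$, with $X\in\mathbb X_1$ and $x\in\mathcal W$, are uniformly absolutely continuous.

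For example, if $b(x)$ has rank $n$ everywhere, then the one-step densities are uniformly bounded and $\mathbb X_1$ is smoothing for every $\vartheta_1$.

### 3.1 Admissible rows

Let $\mathcal R$ be a rectangular partition of $\mathcal W$, let $s\in\mathcal R$, and let $\varepsilon>0$. Take any mixture of the measures $\gamma_{x,u}$ with $x\in s$ and $|u|\le\vartheta_1$. Its vector of masses on $\mathcal R\cup\{\Delta\}$ is an *exact row* at $s$. A probability vector within total variation distance $\varepsilon$ of an exact row at $s$ is *admissible* at $s$. The admissible rows at $s$ form a convex set.

**Lemma 1.** Given $L$ and $\vartheta_1<\vartheta_2$, there are a rectangular partition $\mathcal R$ respecting $L$ and constants $\varepsilon,\kappa\in(0,1)$ such that every admissible row $p$ at any $s\in\mathcal R$ has the following properties.

1. $p(\Delta)\ge\kappa$.
2. Every measure on $\mathcal W$ with masses $p(s')$ on the boxes $s'\in\mathcal R$ extends to a probability measure $\mu$ on $\mathbb R^n$ with $\|\mu-\gamma_x\|_W\le\vartheta_2$ for all $x\in s$.

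### 3.2 Merging conditional laws

Different histories lead to different conditional laws of the current state. The next lemma replaces many such laws by few points without lowering a given payoff.

**Lemma 2.** Let $\mathfrak F$ be a uniformly absolutely continuous family of probability measures on $\mathcal W$, and let $\theta\in(0,1)$. There is a constant $C\ge1$ with the following property. Take any $\mu_1,\dots,\mu_J\in\mathfrak F$, Borel sets $A_i$ with $\mu_i(A_i)=1$, and bounded Borel functions $c_i$. Then there are points $x_i\in A_i$, taking at most $C+\theta J$ distinct values, such that
$$\sum_i c_i(x_i)\ge\sum_i\int c_i\,d\mu_i.$$

### 3.3 Construction of the abstraction

**Theorem 1.** If $\mathbb X_1$ is smoothing, then a $(\vartheta_1,\vartheta_2)$-abstraction exists for every $\vartheta_2>\vartheta_1$ and every labelling. Its states are $\Delta$ and the cells of a rectangular partition. With $q$ the cell containing $x$, the inclusions (2) hold for every Borel set $\Psi$ of traces.

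**Proof.** Take $\mathcal R,\varepsilon,\kappa$ from Lemma 1 and $k$ from Definition 3. Let $K$ be the number of boxes of $\mathcal R$, and put
$$H=4K^k,\qquad \delta=\frac{\varepsilon}{2H},\qquad \beta=\frac{\delta}{k(K+1)}.$$
Let $\mathfrak F$ consist of the probability measures on $\mathcal W$ bounded above by $\beta^{-k}\mathcal P^x_X(X_k\in\cdot)$ for some $X\in\mathbb X_1$ and $x\in\mathcal W$. This family is uniformly absolutely continuous. Take $C$ from Lemma 2 with $\theta=1/H$, and let $N\ge2C$ be a multiple of $H$.

Split each box of $\mathcal R$ into $NK^k$ rectangular *cells*. The states of $\mathbb I$ are these cells and the absorbing state $\Delta$, with the labels given by $L$. At a cell inside $s$, allow every row whose sums over $\mathcal R\cup\{\Delta\}$ form an admissible row at $s$. Rows are chosen independently of each other.

*Claim 1: $S^q_{\mathbb I}(\Psi)\subseteq S_2^x(\Psi)$ for $x\in q$.*

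Given a run, place the masses in each row of $\Theta_t$ at the centers of the corresponding cells, and extend by Lemma 1. This defines kernels of a process in $\mathbb X_2$. They are constant on each cell, so the sequence of cells has the law of the run.

*Claim 2: $S^q_{\mathbb I}(\Psi)$ is an interval.*

For two runs $(\Theta_t)$ and $(\Theta'_t)$ and $\alpha\in[0,1]$, the matrices $(1-\alpha)\Theta_t+\alpha\Theta'_t$ also define a run. The probability of satisfying $\Psi$ and being absorbed by time $t$ is a polynomial in $\alpha$. It differs from the probability of $\Psi$ by at most $(1-\kappa)^t$. Hence the latter is continuous in $\alpha$.

*Claim 3: For $X\in\mathbb X_1$ and $x_0\in q$, some run from $q$ satisfies $\Psi$ with probability at least $\mathcal P_X^{x_0}(X\vDash\Psi)$.*

A *hybrid of length $t$* is a Markov chain that moves through finite sets of nodes $V_0=\{x_0\},V_1,\dots,V_t$, or is absorbed in $\Delta$, subject to these conditions:

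- Each $V_i$ has at most $NK^k$ nodes. Each node is assigned a box of $\mathcal R$, whose label it carries.
- From each node before time $t$, the law of the next box (or $\Delta$) is admissible at the current box.
- $V_t$ consists of at most $N$ points of $\mathcal W$, each assigned the box containing it.

From time $t$ on, the hybrid follows the kernels of $X$. Its *value* is its probability of satisfying $\Psi$. The process $X$ itself is a hybrid of length $0$. We extend any hybrid from length $t$ to length $t+k$, without changing its earlier transitions or lowering its value.

*(i) Expansion.* For $x\in V_t$, let $\mathsf P_x$ be the law of the word $\mathbf s\in(\mathcal R\cup\{\Delta\})^k$ visited by $X$ at times $t+1,\dots,t+k$, starting from $X_t=x$. A *leaf* is a pair $(x,\mathbf s)$ with $\mathsf P_x(\mathbf s)>0$ and $s_k\ne\Delta$. Let $\mu_{x,\mathbf s}$ be the corresponding conditional law of $X_{t+k}$.

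Suppose that we instead draw the word from a law $\mathsf R_x\ll\mathsf P_x$, and restart $X$ at time $t+k$ from a law $\nu_{x,\mathbf s}$ on the box $s_k$. The value becomes
$$v_0+\sum_{x\in V_t}\sum_{\mathbf s}\mathsf R_x(\mathbf s)\int g_{x,\mathbf s}\,d\nu_{x,\mathbf s}.\tag{3}$$
Here $v_0$ accounts for paths absorbed by time $t$. The number $g_{x,\mathbf s}(x')$ is the probability of reaching $x$ at time $t$ with a past that satisfies $\Psi$ when followed by $\mathbf s$ and an independent continuation from $x'$. These functions are Borel and do not depend on $\mathsf R$ or $\nu$. For words ending in $\Delta$, the integral is read as a constant. The choice $\mathsf R=\mathsf P$, $\nu=\mu$ gives the present value.

*(ii) Pruning.* This step is a form of Russian roulette from Monte Carlo simulation [7]. Call a word or prefix *regular* if each of its letters has conditional $\mathsf P_x$-probability at least $\beta$, given the preceding letters. Given any regular prefix, including the empty one, the full word is irregular with probability at most $k(K+1)\beta=\delta$. Put
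$$\mathsf P^0_x=\mathsf P_x(\,\cdot\mid\text{regular}),\qquad \mathsf P^1_x=H\mathsf P_x-(H-1)\mathsf P^0_x.$$
The density of $\mathsf P_x^1$ with respect to $\mathsf P_x$ is $H$ on irregular words and a constant on regular words. Since the total mass is $1$ and $H\delta\le1/2$, that constant lies in $[1/2,1]$. Thus $\mathsf P^1_x$ is a probability measure.

Condition $\mathsf P_x$, $\mathsf P_x^0$ and $\mathsf P_x^1$ on a regular prefix. The resulting laws are mixtures of the same regular part and the same irregular part. The weights of the irregular part are at most $\delta$, $0$ and $2H\delta=\varepsilon$, respectively. The three laws are therefore within total variation distance $\varepsilon$ of each other. Given an irregular prefix, $\mathsf P_x^1$ agrees with $\mathsf P_x$, while $\mathsf P_x^0$ never produces that prefix. Under $\mathsf P_x$, the conditional law of the next letter is an exact row at the current box. Under $\mathsf P_x^0$ and $\mathsf P_x^1$ it is therefore admissible.

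Divide $V_t$ into $H$ possibly empty groups of size at most $N/H$. Choose a group uniformly, and set $\mathsf R_x=\mathsf P_x^1$ in that group and $\mathsf R_x=\mathsf P_x^0$ elsewhere. The mean of $\mathsf R_x$ is $\mathsf P_x$. By (3), some choice of group does not lower the value. Fix that choice. At most $K^kN/H=N/4$ irregular leaves now have positive probability.

*(iii) Merging.* For each of these irregular leaves, replace $\mu_{x,\mathbf s}$ by a point of $s_k$ at which $g_{x,\mathbf s}$ is at least its mean.

A regular leaf has $\mathsf P_x(\mathbf s)\ge\beta^k$. Since $\mathbb X_1$ is closed under time shifts, $\mu_{x,\mathbf s}\in\mathfrak F$. Apply Lemma 2 to the at most $NK^k$ regular leaves, with sets $s_k$ and functions $\mathsf R_x(\mathbf s)g_{x,\mathbf s}$. This replaces their laws by at most $C+N/4$ distinct points without lowering (3).

Let $V_{t+k}$ be the set of all chosen points. It has at most $C+N/2\le N$ elements. At intermediate times, take as nodes the pairs $(x,\text{prefix})$ that have positive $\mathsf R_x$-probability and avoid $\Delta$. The conditional laws of $\mathsf R_x$ give the transitions. This completes the extension.

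Repeating the extension defines a Markov chain on nodes for all times. Up to time $t$ it agrees with the hybrid of length $t$, so their values differ by at most $(1-\kappa)^t$. Its value is therefore at least $\mathcal P_X^{x_0}(X\vDash\Psi)$. At each time, send the nodes injectively to cells of their assigned boxes, with the initial node sent to $q$. Give unused cells any allowed rows. The result is a run of $\mathbb I$, which proves Claim 3.

Apply Claim 3 to $\Psi$ and to its complement. Claim 2 then gives $\mathcal P_X^{x_0}(X\vDash\Psi)\in S^q_{\mathbb I}(\Psi)$. ∎

**Remark 2.** The run depends on $\Psi$, but $\mathbb I$ does not. In particular, we do not use [16, Lemma 2], which identifies the law of the cell process with that of a single run. The row sets of $\mathbb I$ are convex but are generally not described by entrywise intervals.

## 4 The Kakeya Obstruction to Robust Completeness

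The auxiliary results of this section are proved in Appendix B.

### 4.1 Storing words in the state

**Definition 4.** Let $G\subseteq\mathcal W$ be nonempty and compact.

- $G$ is *compressible* if there is $c>0$ such that open sets $U$ of arbitrarily small volume satisfy $\mathcal MU>c$ on $G$.
- $G$ is *viable* if some Borel set $G_0\subseteq G$ satisfies
$$\inf_{x\in G}\gamma_x(G_0)>0,\qquad \lim_{u\to0}\,\sup_{x\in G}\gamma_x\big(G_0\setminus(G-u)\big)=0.$$

The limit condition is automatic if $G_0$ is a compact subset of the interior of $G$.

The next lemma provides disjoint target sets that a small perturbation can aim at. Its success rate depends neither on the number of targets nor on the size of the perturbation.

**Lemma 3.** Let $G$ be compressible with constant $c$, let $R>0$, and put $c_0=c/(2(2R+1)^r)$. For every $h>0$ and $J\ge1$, there are disjoint Borel sets $\Gamma_1,\dots,\Gamma_J\subset\mathbb R^n$ and $\eta\in(0,h]$ with the following property. For all $x\in G$, $m\in\mathbb R^n$, $j\le J$ and Borel $D\subseteq[-R,R]^r$, there are $u\in h\mathbb B$ and a Borel set $D'\subseteq D$ such that
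$$\mathcal N(D')\ge c_0\,\mathcal N(D),\qquad m+u+b(x)D'+\eta\mathbb B\subseteq\Gamma_j.$$

**Theorem 2.** Suppose that some set $G$ is viable and compressible. Then there is $\vartheta_*>0$ such that, whenever $0<\vartheta_1<\vartheta_2\le\vartheta_*$, some labelling admits no $(\vartheta_1,\vartheta_2)$-abstraction.

More precisely, for this labelling and every $\ell\ge1$, a finite-state Markov system needs at least $2^\ell$ states to satisfy (2) at even one point of $G$ for all formulas determined by times $0,\dots,2\ell$.

**Proof.** Let $2p=\inf_{x\in G}\gamma_x(G_0)$, and choose $R$ with $\mathcal N([-R,R]^r)\ge1-p$. For $x\in G$, the set
$$D_x=\{w\in[-R,R]^r:f(x)+b(x)w\in G_0\}$$
has $\mathcal N(D_x)\ge p$. Put $p_0=c_0^2p/2$. The labelling will have two components, an input $a$ and an output $o$.

*Claim 1: There are $\vartheta_*>0$ and a rectangular partition such that every probability measure $\mu$ with $\|\mu-\gamma_x\|_W\le\vartheta_*$ for some $x\in\mathcal W$ gives each box mass at most $p_0^2/2$.*

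By compactness, there is $b_0>0$ such that every $b(x)$ has a row of Euclidean norm at least $b_0$. Hence $\gamma_x$ gives a cube of side $3\zeta$ mass at most $3\zeta/b_0$. By Markov's inequality in an optimal coupling, a box of diameter at most $\zeta$ has $\mu$-mass at most $3\zeta/b_0+\vartheta_*/\zeta$. Take $\zeta$ small and $\vartheta_*=\zeta^2$. This proves the claim.

Number these boxes $1,\dots,d$, and let $a(x)$ be the number of the box containing $x$.

Now fix $0<\vartheta_1<\vartheta_2\le\vartheta_*$. Choose $h\in(0,\vartheta_1/2]$ such that
$$\gamma_x\big(G_0\setminus(G-u)\big)\le p_0\qquad(x\in G,\ |u|\le2h).\tag{4}$$
Lemma 3 gives sets $\Gamma_1,\dots,\Gamma_d$ and a margin $\eta$. Refine the partition into boxes of diameter at most $\eta/2$. Put $o(x)=j$ if the refined box containing $x$ lies in $\Gamma_j$, and $o(x)=0$ if there is no such $j$. Take $L=(a,o)$, encoded by atomic propositions. This labelling is fixed for the rest of the proof.

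*Claim 2: For every finite set $\Sigma$, there are disjoint Borel sets $\Gamma'_\sigma$ and Borel maps $u_{j,\sigma}:G\to\vartheta_1\mathbb B$, for $\sigma\in\Sigma$ and $1\le j\le d$, such that*
$$\gamma_{x,u_{j,\sigma}(x)}\big(G\cap\{o=j\}\cap\Gamma'_\sigma\big)\ge p_0\qquad(x\in G).\tag{5}$$

Apply Lemma 3 with $\eta/4$ in place of $h$ to obtain the sets $\Gamma'_\sigma$ and a margin $\eta'\le\eta/4$. Fix $x,j,\sigma$. Aiming at $\Gamma_j$ from $m=f(x)$ gives $u'\in h\mathbb B$ and $D'\subseteq D_x$. Aiming at $\Gamma'_\sigma$ from $m=f(x)+u'$ then gives $u''\in(\eta/4)\mathbb B$ and $D''\subseteq D'$, with $\mathcal N(D'')\ge c_0^2p=2p_0$.

Choose a rational vector $u$ within $\eta'$ of $u'+u''$. Then $|u-u'|\le\eta/2$ and $|u|\le2h$. For $w\in D''$, the point $\xi=f(x)+u+b(x)w$ satisfies
$$\xi\in\Gamma'_\sigma,\qquad \xi+(\eta/2)\mathbb B\subseteq\Gamma_j.$$
Thus $o(\xi)=j$ whenever $\xi\in\mathcal W$. By (4), the points $w\in D''$ with $\xi\notin G$ have $\mathcal N$-measure at most $p_0$. So $u$ satisfies the inequality in (5). Selecting the first vector that does so, in a fixed enumeration of $\mathbb Q^n\cap\vartheta_1\mathbb B$, gives a Borel map. This proves the claim.

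For $\ell\ge1$, consider the formula saying that the outputs repeat the first $\ell$ inputs:
$$\Psi_\ell=\bigwedge_{i=1}^{\ell}\ \bigvee_{j=1}^d\big(\bigcirc^i[a=j]\wedge\bigcirc^{\ell+i}[o=j]\big).$$
Here $[a=j]$ and $[o=j]$ say that the current label is a value of $L$ with the indicated component.

*Claim 3: From any point of $G$, some $X\in\mathbb X_1$ satisfies $\Psi_\ell$ with probability at least $p_0^{2\ell}$.*

Let $\Sigma$ consist of the words of length at most $\ell$ over $\{1,\dots,d\}$. At time $0$, use $u_{1,\varnothing}$ on $G$, where $\varnothing$ is the empty word. At time $t\ge1$ and state $x\in G\cap\Gamma'_\sigma$, use $u_{j,\sigma'}(x)$, where:

- $\sigma'$ is $\sigma$ followed by $a(x)$ if $\sigma$ has length less than $\ell$, and $\sigma'=\sigma$ otherwise;
- $j$ is letter number $t+1-\ell$ of $\sigma'$ if that letter exists, and $j=1$ otherwise.

Use zero perturbation elsewhere. This rule depends only on $t$ and $x$. By (5), the first $2\ell$ steps all hit their targets with probability at least $p_0^{2\ell}$. On that event, the state records $a(X_1)\cdots a(X_\ell)$ and the outputs repeat it. This proves the claim.

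We finish with the standard rectangle argument from communication complexity [10]. Suppose that $\mathbb I$ satisfies (2) at $x\in G$ and $q\in Q$ for the formulas in the statement. Let $\mathbf P$ be the law of any run $I$ from $q$. For a word $\sigma$ of length $\ell$, let $A_\sigma$ be the event that the inputs at times $1,\dots,\ell$ spell $\sigma$. Let $O_\sigma$ be the event that the outputs at times $\ell+1,\dots,2\ell$ spell $\sigma$.

By Claim 1 and the second inclusion in (2), $\mathbf P(A_\sigma)\le(p_0^2/2)^\ell$. The events $O_\sigma$ are disjoint. Summing over the states $q'$ reached at time $\ell$, the Markov property gives
$$\mathbf P(\Psi_\ell)=\sum_{q'}\sum_\sigma\mathbf P(A_\sigma,\,I_\ell=q')\,\mathbf P(O_\sigma\mid I_\ell=q')\le|Q|\,(p_0^2/2)^\ell.$$
By Claim 3 and the first inclusion, some run has $\mathbf P(\Psi_\ell)\ge p_0^{2\ell}$. Hence $|Q|\ge2^\ell$. ∎

**Corollary 1.** Let $f(x)=Ax$ and $b(x)=B$, where $(A,B)$ is controllable and $0$ is interior to $\mathcal W$. If $\vartheta_1=0$ or $\operatorname{rank}B=n$, then a $(\vartheta_1,\vartheta_2)$-abstraction exists for every $\vartheta_2>\vartheta_1$ and every labelling. If $\operatorname{rank}B<n$, the conclusion of Theorem 2 holds.

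Thus, with the perturbations of Section 2.1, the conclusion of [16, Corollary 3] fails even for linear systems, and no other choice of finite-state system repairs it.

### 4.2 An exact characterization

**Assumption 1.** We have $1\le r<n$ and $\mathcal W=Y\times Z\subset\mathbb R^r\times\mathbb R^{n-r}$, and
$$b(y,z)=\begin{pmatrix}I_r\\ M(y)\end{pmatrix}.$$
Moreover, there is a compact set $Z_0$ in the interior of $Z$ such that, for all $x\in\mathcal W$ and $w\in\mathbb R^r$, if the $y$-component of $f(x)+b(x)w$ lies in $Y$, then its $z$-component lies in $Z_0$.

Under this assumption, $b$ and $\mathcal MU$ depend only on $y$.

**Theorem 3.** Under Assumption 1, the following are equivalent.

(a) A $(\vartheta_1,\vartheta_2)$-abstraction exists for all $0\le\vartheta_1<\vartheta_2$ and all labellings.

(b) There are pairs $0<\vartheta_1<\vartheta_2$, with $\vartheta_2$ arbitrarily small, for which every labelling admits a $(\vartheta_1,\vartheta_2)$-abstraction.

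(c) The noise satisfies
$$\lim_{\delta\to0}\ \sup\Big\{\int_Y\mathcal MU(y)\,dy:\ U\text{ open},\ \lambda(U)\le\delta\Big\}=0.\tag{K}$$

**Proof.** Clearly (a) implies (b).

Assume (c). Cover $\mathbb R^r$ by the unit lattice cubes and sum the maxima of the Gaussian density over them. This gives a constant $C_r$ with $\gamma_{x,u}(U)\le C_r\mathcal MU(x)$ for all $x$ and $u$. The $y$-component of $X_1$ has density at most $1$. Hence, for open $U$,
$$\mathcal P^x_X(X_2\in U\cap\mathcal W)\le C_r\int_Y\mathcal MU(y)\,dy.$$
By outer regularity of $\lambda$, the family $\mathbb X_1$ is smoothing with $k=2$, for every $\vartheta_1$. Theorem 1 gives (a).

Suppose that (c) fails. Since $\mathcal MU\le1$, there are $c>0$ and open sets $U_i$ with $\lambda(U_i)\le2^{-i}$ such that
$$E_i=\{y\in Y:\mathcal MU_i(y)>c\}$$
has measure at least $c$. The set of points lying in infinitely many $E_i$ also has measure at least $c$. Choose a compact subset $E$ of it with $\lambda(E)>0$, and put $G=E\times Z$. The open sets $\bigcup_{i\ge j}U_i$, for $j=1,2,\dots$, show that $G$ is compressible.

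Put $G_0=E\times Z_0$, and let a subscript $y$ denote the first $r$ coordinates. Assumption 1 gives $\gamma_x(G_0)=\mathcal N(E-f_y(x))$, which is bounded below by a positive constant on $\mathcal W$. For small $u$,
$$\gamma_x\big(G_0\setminus(G-u)\big)\le\lambda\big(E\setminus(E-u_y)\big).$$
The right side tends to zero by continuity of translation in $L^1$. Thus $G$ is viable, and Theorem 2 excludes (b). ∎

### 4.3 Which noises satisfy the condition

We use one result from geometric measure theory, due to Besicovitch: *there is a set of Lebesgue measure zero in $\mathbb R^2$ that contains a line in every direction* [15, Chapter 11].

**Proposition 1.** Let $b$ have the form in Assumption 1.

1. Condition (K) fails if a null set contains a translate of the range of each $b(y)$. In particular, it fails if $M$ is constant or if $r=1$.
2. Put $D(y,y')=M(y)-M(y')$. Condition (K) holds if
$$\int_Y\int_Y\det\big(D(y,y')D(y,y')^T\big)^{-1/2}\,dy\,dy'<\infty.\tag{6}$$
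3. If $r=n-1$ and $M(y)=(Jy+m)^T$, with $J\in\mathbb R^{r\times r}$ and $m\in\mathbb R^r$, then (K) holds if and only if $\operatorname{rank}J\ge2$.
4. If $n/2<r<n$, then (K) holds for Lebesgue almost every linear map $M$.

Part 2 is the classical $L^2$ overlap argument [3]. The positive statements in parts 3 and 4 parallel the results of Marstrand [14], Oberlin [18] and Falconer [5] on unions of planes.

**Example 1.** Let $\mathcal W=[-1,1]^2\times[-6,6]$, and let the next value of $y$ be $w=(w_1,w_2)$. Compare the updates
$$z^+=\tfrac12z+y_1w_2-y_2w_1\qquad\text{and}\qquad z^+=\tfrac12z+y_1w_2.$$
Both systems satisfy Assumption 1 with $Z_0=[-5,5]$. They have the same drift, and both have noise of rank two. The first has the noise matrix of the nonholonomic integrator, with $\operatorname{rank}J=2$. It has abstractions for all labellings and all $\vartheta_1<\vartheta_2$. The second has $\operatorname{rank}J=1$. For all sufficiently small $0<\vartheta_1<\vartheta_2$, it has a labelling with no abstraction.

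**Remark 3.** Suppose that one system under Assumption 1 satisfies Theorem 3(a) for a given pair $(n,r)$. By part 1, no null set in $\mathbb R^n$ then contains a translate of every $r$-dimensional subspace. Finding positive examples of small noise rank therefore requires solving this form of the $(n,r)$-Besicovitch problem. See [12] for background.

## 5 Conclusion

Whether a finite family of states can serve all formulas depends on how much information a perturbation can pass through the noise. Uniform smoothing lets us prune and merge histories into boundedly many states. A viable, compressible set lets the perturbation store words of any length. Under Assumption 1, condition (K) decides between these cases, independently of the drift.

The obstruction concerns abstractions with a fixed finite memory. It does not affect methods that allow history-dependent choices or build a separate product for each formula. We have not characterized systems whose noise directions also depend on $z$, although Theorems 1 and 2 apply whenever their hypotheses hold. It would also be useful to determine how fast the number of states must grow as a nondegenerate noise approaches one that violates (K).

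## A Proofs of Section 3

**Proof of Lemma 1.** Since $b(x)\ne0$ and $\Delta$ is open with bounded complement, $\gamma_{x,u}(\Delta)$ is positive and lower semicontinuous on the compact set $\mathcal W\times\vartheta_1\mathbb B$. Let $2\kappa$ be its minimum. Part 1 holds whenever $\varepsilon\le\kappa$.

Let $\mathcal R$ respect $L$ and have boxes of diameter at most $\eta$. Put
$$\omega(\eta)=\sup_{|x-x'|\le\eta}\|\gamma_x-\gamma_{x'}\|_W.$$
Uniform continuity of $f$ and $b$ gives $\omega(\eta)\to0$ as $\eta\to0$. Let $\bar\mu$ be a mixture whose row is within $\varepsilon$ of $p$. Convexity of the Wasserstein distance gives $\|\bar\mu-\gamma_x\|_W\le\vartheta_1+\omega(\eta)$ for all $x\in s$.

Couple $\xi\sim\bar\mu$ with a random element $s'$ of $\mathcal R\cup\{\Delta\}$ of law $p$, so that $\xi\notin s'$ has probability at most $\varepsilon$. If $s'\in\mathcal R$, draw $\xi'$ from the prescribed measure conditioned on $s'$. If $s'=\Delta$, put $\xi'=\xi$ when $\xi\in\Delta$, and otherwise let $\xi'$ be a fixed point of $\Delta$. The law $\mu$ of $\xi'$ is an extension as required.

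The second moments of the $\gamma_{x,u}$ are uniformly bounded. By Cauchy–Schwarz, $\mathbb E|\xi-\xi'|\le\eta+C_1\sqrt\varepsilon$, with $C_1$ independent of $\mathcal R$, $\varepsilon$ and $p$. It remains to choose $\eta$ and $\varepsilon$ so that $\omega(\eta)+\eta+C_1\sqrt\varepsilon\le\vartheta_2-\vartheta_1$. ∎

**Proof of Lemma 2.** We use rejection sampling with shared proposals, as in correlated sampling [9]. Let $\bar\lambda$ be the uniform law on $\mathcal W$, and let $\rho_i=d\mu_i/d\bar\lambda$. Since $\bar\lambda(\rho_i>D)\le1/D$, there is $D\ge1$, depending only on $\mathfrak F$ and $\theta$, such that
$$m_i:=\int\min(\rho_i,D)\,d\bar\lambda\ge1-\theta/2.$$
Choose an integer $R$ with $(1-1/(2D))^R\le\theta/2$.

Draw a common list of $R$ independent points from $\bar\lambda$. Index $i$ accepts each point $\xi$ independently with probability $\min(\rho_i(\xi),D)/D$. If it accepts any point, it keeps the first one with probability $m_i$. The subprobability law of the kept point is
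$$\big(1-(1-m_i/D)^R\big)\min(\rho_i,D)\,\bar\lambda.$$
This measure is at most $\mu_i$ and has mass at least $1-\theta$. If $i$ keeps no point, say that it *fails*, and draw its point from the normalized remainder of $\mu_i$. The resulting point $\xi_i$ has law $\mu_i$.

Consider the bounded random vector
$$\Big(\sum_i c_i(\xi_i),\ \text{number of failures}\Big)\in\mathbb R^2.$$
Its mean lies in the convex hull of its values on the almost sure event that $\xi_i\in A_i$ for all $i$. By Carathéodory's theorem, the mean is a weighted average over three such outcomes. Let $\phi_i\in[0,1]$ be the total weight of the outcomes in which $i$ fails. Then $\sum_i\phi_i\le\theta J$.

Lay half-open intervals of lengths $\phi_i$ end to end. Mark $i$ if its interval meets $\tau+\mathbb Z$, where $\tau$ is uniform on $[0,1)$. Index $i$ is marked with probability $\phi_i$, and at most $\theta J+1$ indices are ever marked. A marked index selects one of the outcomes in which it fails, in proportion to their weights. An unmarked index selects among the other outcomes in the same way. Let $x_i$ be its point in the selected outcome.

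Each index selects each outcome with that outcome's weight. Thus $\sum_i c_i(x_i)$ has mean $\sum_i\int c_i\,d\mu_i$, and some realization attains at least this value. Unmarked indices use only points from the three lists. The lemma holds with $C=3R+1$. ∎

## B Proofs of Section 4

**Proof of Lemma 3.** There are compact sets $F$ of arbitrarily small volume with $\mathcal MF>c$ on $G$. To see this, exhaust a set $U$ from Definition 4 by increasing open sets $U_i$ with compact closures in $U$. The relatively open sets $\{\mathcal MU_i>c\}$ increase and cover $G$. One of them therefore contains $G$, and we take $F=\overline{U_i}$.

For compact $F$, we have $\lambda(F+\eta\mathbb B)\to\lambda(F)$ as $\eta\to0$. We can thus successively choose such sets $F_1,\dots,F_J$ and numbers $h/4\ge\eta_1\ge\dots\ge\eta_J>0$ with
$$\lambda(F_i+3\eta_i\mathbb B)\le\frac{(2\eta_{i-1})^n}{2J}\qquad(i\ge2).\tag{7}$$
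Put $A_i=F_i+h\mathbb Z^n$, $\eta=\eta_J$, and
$$\Gamma_j=(A_j+2\eta_j\mathbb B)\setminus\bigcup_{i>j}(A_i+2\eta_i\mathbb B).$$
These sets are disjoint and Borel. Fix $x,m,j,D$.

First we move the noise into $A_j$. Choose $v$ such that $E=\{w\in[0,1]^r:v+b(x)w\in F_j\}$ has measure greater than $c$. Let $\tau$ be uniform on $[-R-1,R]^r$. Each $w\in D$ satisfies $w-\tau\in E$ with probability $\lambda(E)/(2R+1)^r\ge2c_0$. Hence, for some $\tau$, the set $D_1=D\cap(E+\tau)$ has $\mathcal N(D_1)\ge2c_0\mathcal N(D)$. Choose $u_1\in(h/2)\mathbb B$ congruent to $v-b(x)\tau-m$ modulo $h\mathbb Z^n$. Then
$$m+u_1+b(x)D_1\subseteq A_j.$$

Next we avoid the later sets. Let $u_2$ be uniform on $\eta_j\mathbb B$. The translates of this cube by $h\mathbb Z^n$ are disjoint. So for every $\xi\in\mathbb R^n$ and $i>j$, (7) gives
$$\Pr(\xi+u_2\in A_i+3\eta_i\mathbb B)\le\frac{\lambda(F_i+3\eta_i\mathbb B)}{(2\eta_j)^n}\le\frac1{2J}.$$
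By Fubini's theorem, we can fix $u_2$ such that
$$D'=\Big\{w\in D_1:\ m+u_1+u_2+b(x)w\notin\bigcup_{i>j}(A_i+3\eta_i\mathbb B)\Big\}$$
has $\mathcal N(D')\ge\mathcal N(D_1)/2$.

Put $u=u_1+u_2$, so that $|u|\le h$. For $w\in D'$, the closed $\eta$-ball around $m+u+b(x)w$ lies in $A_j+2\eta_j\mathbb B$. It misses $A_i+2\eta_i\mathbb B$ for every $i>j$. It therefore lies in $\Gamma_j$. ∎

**Proof of Corollary 1.** If $\operatorname{rank}B=n$, then $\mathbb X_1$ is smoothing with $k=1$. If $\vartheta_1=0$, controllability makes the unstopped state $X_n$ Gaussian with a fixed nonsingular covariance, so $\mathbb X_1$ is smoothing with $k=n$. Theorem 1 applies in both cases.

Suppose that $\operatorname{rank}B<n$. By pole placement, there are a matrix $F$ and a norm in which $A+BF$ has operator norm at most $1/2$. In this norm, let $G\subseteq\mathcal W$ be a closed ball about $0$, and put $G_0=\frac34G$. For $x\in G$, we have $Ax+Bw\in G_0$ whenever $w$ is within a fixed positive distance of $Fx$. Hence $G$ is viable. Open neighborhoods of the null set $B[0,1]^r$ show that $G$ is compressible. ∎

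**Proof of Proposition 1.**

*Part 1.* The null set is contained in open sets $U$ of arbitrarily small volume, and each has $\mathcal MU\equiv1$. For constant $M$, use the range of $b$ itself. For $r=1$, use the preimage of a planar Besicovitch set under $(y,z)\mapsto(y,z_1)$.

*Part 2.* Put $k=n-r$ and let $U$ be open with finite volume. Let $v(y)$ be the first rational vector that attains at least half the supremum defining $\mathcal MU(y)$. For $\delta>0$, define
$$T_y=\{v(y)+b(y)w+(0,\delta\zeta):w\in[0,1]^r,\ \zeta\in[0,1]^k\},\qquad \varphi_\delta=\delta^{-k}\int_Y\mathbf 1_{T_y}\,dy.$$
By (6), $D=D(y,y')$ has rank $k$ for almost every pair. If $(\xi,z)\in T_y\cap T_{y'}$, then $\xi$ lies in a unit cube and $|D\xi-e|\le\delta$, where the cube and $e$ depend only on $y,y'$. By the singular value decomposition, these $\xi$ form a set of volume at most $C_1\delta^k\det(DD^T)^{-1/2}$, with $C_1$ depending only on $n$. Each $z$-section has volume at most $\delta^k$. Thus (6) bounds
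$$\|\varphi_\delta\|_2^2=\delta^{-2k}\int_Y\int_Y\lambda(T_y\cap T_{y'})\,dy\,dy'$$
by a constant $C_2^2$ independent of $\delta$ and $U$. Since $U$ is open, Fatou's lemma and Cauchy–Schwarz give
$$\frac12\int_Y\mathcal MU(y)\,dy\le\liminf_{\delta\to0}\int_U\varphi_\delta\le C_2\,\lambda(U)^{1/2}.$$

*Part 3.* The integrand in (6) is $\|J(y-y')\|_2^{-1}$, which is locally integrable if $\operatorname{rank}J\ge2$. Otherwise $Jy=\alpha(y)e$ for a scalar function $\alpha$ and a vector $e\ne0$. The surjective linear map $(y,z)\mapsto(e^Ty,\ z-m^Ty)$ sends the range of $b(y)$ onto the line spanned by $(1,\alpha(y))$. Apply part 1 to the preimage of a planar Besicovitch set.

*Part 4.* Put $k=n-r$, and give the linear map $M$ independent standard Gaussian coefficients. Then $D(y,y')$ has the law of $\|y-y'\|_2\,\Xi$, where $\Xi$ is a standard Gaussian $k\times r$ matrix. Gram–Schmidt orthogonalization of its rows shows that $\det(\Xi\Xi^T)^{1/2}$ is a product of independent $\chi$-variables with $r,r-1,\dots,r-k+1$ degrees of freedom. Since $k<r$, each has at least two degrees of freedom, so its reciprocal has finite mean. The function $\|y-y'\|_2^{-k}$ is integrable on $Y\times Y$, again because $k<r$. The integral in (6) therefore has finite expectation, and is finite for almost every $M$. ∎
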